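# The Price of a Unique Steady State in Robust Feedback Optimization: Tight Bounds for Column-Wise Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust feedback optimization guards against an inexact input-output sensitivity with a regularizer derived from a min-max problem. We ask how close to the min-max cost a closed loop can come if it must also settle: for every admissible sensitivity, its input must converge to a limit that does not depend on past transients. We consider stable linear plants with $m$ inputs, $p$ outputs, quadratic costs, and column-wise uncertainty. In the worst case over nominal models, the best deterministic settling controller loses a factor $\Theta(\min\{p,\ln 2m\})$. This factor is $(\frac18+o(1))\ln m$ when $p\ge\ln^2m$ and $m\to\infty$. Linear controllers and proximal gradient controllers with separable convex regularizers, including ridge and lasso, lose at least $\min\{m,p\}/16$, and this order is also tight. The logarithmic bounds are attained by regularizers that couple the inputs. For small step sizes, these controllers obey a tracking bound with no additive mismatch term.

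## I. Introduction

Power grids and other large networks must be kept near an economical steady state while their loads change. Feedback optimization does so by feeding output measurements into an optimization iteration that sets the plant inputs [2]. The disturbances need not be known, but the iteration uses the sensitivity of the plant, and an error in this matrix can destabilize the loop.

Several responses to such errors are available. Model-free schemes replace the sensitivity by exploration [3]. Robustness analysis keeps the inexact model and certifies a given controller [4], [5]. In particular, Colombino, Simpson-Porco, and Bernstein [4] show that strong monotonicity of the approximate gradient yields a unique attracting equilibrium, and they test this property by matrix inequalities. These certificates do not determine how much performance must be given up to obtain such an equilibrium.

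Chan, He, Moffat, Bolognani, Muehlebach, and Dörfler [1] take a design approach. They minimize the worst-case cost over an uncertainty set and, following robust regression [6], [7], arrive at a ridge penalty for a Frobenius ball and a lasso penalty for column-wise uncertainty. Their tracking bound [1, Theorem 2] contains the product of the sensitivity error and the input magnitude. It therefore implies neither convergence nor boundedness, and Section II-B shows that both can fail.

We determine how far this guarantee can be improved. We require a steady state that is independent of the past and compare its cost with the min-max value of [1]. Our contributions concern column-wise uncertainty and the worst case over nominal models.

- Every deterministic causal controller with this property loses a factor of order $\min\{p,\ln 2m\}$. The controller may be nonlinear, time-varying, or adaptive. For $p\ge\ln^2m$, it loses at least $(\frac18-o(1))\ln m$.
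- Linear controllers and separable convex regularizers lose a factor of order $\min\{m,p\}$. Hence, for large square plants, no tuning of the controllers in [1] approaches the optimum.
- We give regularizers that match these bounds, including the constant $\frac18$. For small step sizes, their tracking error is driven only by the initial condition and the disturbance drift.

Related tensions are known outside control. Sparsity conflicts with algorithmic stability in learning [8]. For soft-max maps, Epasto et al. [9] prove a logarithmic tradeoff between accuracy and the Lipschitz constant from $\ell_\infty$ to $\ell_1$. Their logarithm disappears for a Euclidean domain, whereas ours occurs with Euclidean disturbances. We borrow the monotonicity viewpoint from [4], rank-one perturbations from the converse small-gain theorem [10], and norms close to $\ell_1$ from mirror descent [11]. Random sign vectors are a standard extremal example for the maximum norm [12].

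Section II formulates the problem. Section III proves the lower bounds and introduces the regularizers. Section IV gives the matching guarantees, and Section V concludes.

## II. Background and Problem Formulation

### A. Preliminaries

Consider the plant

$$x_{k+1}=Ax_k+Bu_k+d_{x,k},\qquad y_k=Cx_k+d_{y,k},\tag{1}$$

where $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and $A$ has spectral radius below one. Its sensitivity is $H=C(I-A)^{-1}B$, and its aggregate disturbance is $d_k=C(I-A)^{-1}d_{x,k}+d_{y,k}$. The designer knows a model $\hat H$, and $H=\hat H+\Delta$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_R^2=u^\top Ru$.

Assume that the output weight in [1] is positive definite and that the column radii are positive. After absorbing the reference into the disturbance and rescaling inputs and outputs, the objective and the column-wise uncertainty set of [1] become

$$\Phi(u;\Delta,d)=\|u\|_R^2+\|(\hat H+\Delta)u+d\|^2,\qquad \mathcal D=\{\Delta:\|\Delta e_i\|\le1,\ i=1,\dots,m\},$$

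with $R\succeq0$. As in [7],

$$\{\Delta u:\Delta\in\mathcal D\}=\{w:\|w\|\le\|u\|_1\}.\tag{2}$$

One inclusion is the triangle inequality. For the other, take $\Delta=w\operatorname{sgn}(u)^\top/\|u\|_1$ when $u\neq0$. The min-max value is therefore

$$V(d)=\min_u\max_{\Delta\in\mathcal D}\Phi(u;\Delta,d)=\min_u\ \|u\|_R^2+\big(\|\hat Hu+d\|+\|u\|_1\big)^2.\tag{3}$$

A closed proper convex regularizer $\psi$ and a step size $\eta>0$ define the controller

$$u_{k+1}=\operatorname{prox}_{\eta\psi}\big(u_k-\eta(Ru_k+\hat H^\top y_k)\big),\tag{4}$$

where $\operatorname{prox}_{\eta\psi}(v)$ minimizes $\eta\psi(u)+\frac12\|u-v\|^2$. The lasso controller of [1] has this form with $\psi=\tau\|\cdot\|_1$.

Our lower bounds use only the following instances of (1):

$$y_{k+1}=\tfrac12y_k+\tfrac12\big((\hat H+\Delta)u_k+d_k\big),\qquad\Delta\in\mathcal D.\tag{5}$$

### B. Example: Divergence for Every Lasso Weight

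In (4) and (5), take $m=p=1$, $\hat H=\frac12$, $\Delta=-1$, $R=\frac18$, $d_k=0$, and $\psi(u)=\tau|u|$ with $\tau\ge0$. While the updated input is positive, the loop reads

$$u_{k+1}=(1-\tfrac\eta8)u_k-\tfrac\eta2y_k-\eta\tau,\qquad y_{k+1}=-\tfrac14u_k+\tfrac12y_k.$$

This affine system has the equilibrium $(8\tau,-4\tau)$. Its characteristic polynomial equals $-\eta/16$ at $1$, so it has an eigenvalue $\zeta>1$ with eigenvector $(4\zeta-2,-1)$. A trajectory displaced from the equilibrium in this direction keeps $u_k>0$ and diverges. This happens for every weight and every step size.

### C. Problem Formulation

A *controller* is any sequence of maps $u_k=\mathcal K_k(y_0,\dots,y_k)$. It may depend on $\hat H$ and $R$, but it observes neither $\Delta$ nor the disturbance.

**Definition 1.** A controller *settles* if for every $\Delta\in\mathcal D$ and $d\in\mathbb R^p$ there is a vector $\bar u(\Delta,d)$ such that, in closed loop with (5), $u_k\to\bar u(\Delta,d)$ for every $y_0$ and every sequence $d_k\to d$. Its *price* is

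$$\sup_{\Delta\in\mathcal D,\ d\ne0}\ \frac{\Phi(\bar u(\Delta,d);\Delta,d)}{V(d)}.$$

Settling imposes no convergence rate. It asks only that a transient disturbance leave no permanent trace in the input.

Let $\mathcal P(m,p)$ be the supremum, over $\hat H\in\mathbb R^{p\times m}$ and $R\succeq0$, of the infimal price of a settling controller. We define two restricted versions in the same way.

- $\mathcal P_{\rm lin}(m,p)$ allows only *linear* controllers, meaning that every $\mathcal K_k$ is affine. This class contains the ridge controller of [1].
- $\mathcal P_{\rm sep}(m,p)$ allows only *separable* controllers, meaning (4) with $\psi(u)=\sum_i\psi_i(u_i)$. This class contains the lasso and the elastic net with arbitrary weights.

## III. Limits of Robust Feedback Optimization

### A. Lower Bounds

**Theorem 1.** *The following bounds hold.*

1. *For all $m,p\ge1$, $\ \mathcal P(m,p)\ge\frac1{16}\min\{p,\lfloor\log_22m\rfloor\}$.*
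2. *As $m\to\infty$, uniformly over $p\ge\ln^2m$, $\ \mathcal P(m,p)\ge(\frac18-o(1))\ln m$.*
3. *For all $m,p\ge1$, both $\mathcal P_{\rm lin}(m,p)$ and $\mathcal P_{\rm sep}(m,p)$ are at least $\frac1{16}\min\{m,p\}$.*

*Proof.* Take $R=0$. For a settling controller, let $U(d)=\bar u(0,d)$ and $Y(d)=\hat HU(d)+d$ be the limiting input and output on the nominal plant. We first show that

$$\|U(d)-U(d')\|_1\le\|d-d'\|\qquad\text{for all }d,d'.\tag{6}$$

Suppose that (6) fails for some pair. By (2), some $\Delta\in\mathcal D$ maps $U(d)-U(d')$ to $d-d'$. Hence

$$d^\circ:=d-\Delta U(d)=d'-\Delta U(d').$$

Run the nominal plant with the constant disturbance $d$. The resulting sequences $u_k,y_k$ also form the closed-loop trajectory of (5) with mismatch $\Delta$ and disturbance $d_k=d-\Delta u_k$. This disturbance tends to $d^\circ$, so $U(d)=\bar u(\Delta,d^\circ)$. The same argument gives $U(d')=\bar u(\Delta,d^\circ)$, a contradiction.

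Next, suppose that all entries of $\hat H$ lie in $[-\frac12,\frac12]$. Let $n\le p$, and let $d$ be uniform on $\{\pm\frac12\}^n\times\{0\}^{p-n}$. If two such vectors $d^\pm$ differ only in that $d^\pm_j=\pm\frac12$, then (6) gives

$$Y_j(d^+)-Y_j(d^-)\ge1-\tfrac12\|U(d^+)-U(d^-)\|_1\ge\tfrac12.$$

Thus $\mathbb E\,Y_j(d)^2\ge\frac1{16}$ for each $j\le n$. Since $\Phi(U(d);0,d)=\|Y(d)\|^2$, every settling controller satisfies

$$\text{price}\ \ge\ \frac{n}{16\,\mathbb E_dV(d)}.\tag{7}$$

*Part 1.* Let $n=\min\{p,\lfloor\log_22m\rfloor\}$. The test disturbances form $2^{n-1}\le m$ pairs $\pm d$. Use one vector from each pair as a column of $\hat H$, and set the other columns to zero. Each test disturbance is cancelled by an input $\pm e_i$, so $V(d)\le1$. Now apply (7).

*Part 2.* Let $L=\ln m$ and $n=\lceil L^2\rceil$, and fix $\epsilon\in(0,1)$. Fill the first $n$ rows of $\hat H$ with independent uniform entries $\pm\frac12$, and set the other rows to zero. Changing signs of rows shows that $\mathbb E_{\hat H}V(d)$ is the same for all test disturbances. We therefore take $d_1=\dots=d_n=\frac12$.

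Let $h_i$ be the $i$th column, and let $E_i$ be the event

$$2\sum_jh_{ij}\ge t,\qquad t:=\sqrt{2(1-\epsilon)nL}.$$

Denote its probability by $\pi$. Let $l$ be the least integer with $2l-n\ge t$, and put $x=(2l-n)/n=o(1)$. The entropy bound for binomial coefficients gives

$$\pi\ge2^{-n}\binom nl\ge\frac{e^{-n(x^2/2+O(x^4))}}{n+1}=m^{-1+\epsilon-o(1)}.$$

In particular, $n/(m\pi)\to0$. By symmetry among the coordinates, $\mathbb E[h_i\mid E_i]=\theta d$ with $\theta\ge t/n$.

Choose $u_i=-\mathbf 1_{E_i}/(m\pi\theta)$. Then $\hat Hu+d$ has mean zero, and independence of the columns yields

$$\mathbb E\|\hat Hu+d\|^2\le\frac{n}{4m\pi\theta^2},\qquad\mathbb E\|u\|_1^2\le\frac1{\theta^2}\Big(1+\frac1{m\pi}\Big).$$

By (3) and Minkowski's inequality,

$$\mathbb E_{\hat H}\mathbb E_dV(d)\le\frac{1+o(1)}{\theta^2}\le\frac{(1+o(1))\,n}{2(1-\epsilon)L}.$$

Fix a realization of $\hat H$ for which $\mathbb E_dV(d)$ is at most this mean. By (7), every settling controller for this model has price at least $(1-\epsilon-o(1))L/8$. Since $\epsilon$ is arbitrary, Part 2 follows.

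*Part 3.* Let $n=\min\{m,p\}$ and $\beta=\sqrt n/2$. Take $\hat H=\beta I_n$, padded with zeros, and define

$$\delta_i=U_i(\beta e_i)-U_i(-\beta e_i),\qquad i\le n.$$

For a linear controller, $U$ is a pointwise limit of affine maps and is therefore affine. For a separable controller, the nominal closed loop splits into scalar loops, so $U_i$ depends only on the $i$th coordinate of $d$. In both cases, for $\sigma$ uniform on $\{\pm1\}^n\times\{0\}^{p-n}$,

$$\sum_{i\le n}\delta_i=\mathbb E\sum_{i\le n}\sigma_i\big(U_i(\beta\sigma)-U_i(-\beta\sigma)\big)\ge-2\beta\sqrt n=-n,$$

where the inequality uses (6). Some $i$ thus has $\delta_i\ge-1$, and

$$Y_i(\beta e_i)-Y_i(-\beta e_i)=2\beta+\beta\delta_i\ge\beta.$$

One of these two disturbances incurs a cost of at least $\beta^2/4=n/16$, whereas $V(\pm\beta e_i)\le1$. ∎

In each construction, the loss occurs at $\Delta=0$. The controller pays on the nominal plant for having to settle on the others. The choice $R=0$ is not essential: taking $R=\epsilon I$ increases $V$ by a factor of at most $1+\epsilon$ and preserves the bounds on $Y$.

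**Remark 1.** Parts 1 and 2 also cover controllers with a persistent residual oscillation, provided that it is uniformly bounded. Suppose only that, for all bounded disturbance sequences,

$$\limsup_k\|u_k-\bar u(\Delta,d)\|_1\le\chi\big(\limsup_k\|d_k-d\|\big),$$

where $\chi$ is finite, nondecreasing, and independent of $(\Delta,d)$. We allow $\chi(0)>0$. The proof of (6) then gives the same inequality with the additive constant $2\chi(0)+2\chi(\chi(0))$. Since $V$ is homogeneous of degree two, scaling the test disturbances to infinity removes this constant from (7).

### B. Design of Regularizers

Inequality (6) limits how fast the input may move in the $\ell_1$-norm. This suggests a regularizer that is strongly convex with respect to that norm. We use (4) with $\psi=\frac12\nu^2$, where $\nu$ is a norm. We call $\nu$ *admissible* with parameters $\mu>\frac14$ and $b\ge a>\frac12$ if

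$$a\|u\|_1\le\nu(u)\le b\|u\|_1,\qquad(g-g')^\top(u-u')\ge\mu\|u-u'\|_1^2\tag{8}$$

for all $u,u'$, $g\in\partial\psi(u)$, and $g'\in\partial\psi(u')$. We consider three choices.

*• Weighted ridge.* For $w_i>0$ with $\sum_iw_i\le1$, let

$$\nu(u)^2=\sum_iu_i^2/w_i.\tag{9}$$

The Cauchy–Schwarz inequality gives $\mu=a=1$. For $w_i=1/m$, we can take $b^2=m$. The resulting controller is both linear and separable.

*• A norm close to $\ell_1$.* With $\Lambda=1+2\ln m$ and $s=1+1/\Lambda$, let

$$\nu(u)^2=e\Lambda\|u\|_s^2.\tag{10}$$

For $s\in(1,2]$, the function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex with respect to $\|\cdot\|_s$ [11]. Hölder's inequality gives $\|u\|_s^2\le\|u\|_1^2\le e\|u\|_s^2$ for our $s$. Hence we can take $\mu=1$, $a^2=\Lambda$, and $b^2=e\Lambda$.

*• A mixture of norms.* Using a single exponent costs a factor $e$, as in [12, Theorem 2.2]. To reach the constant $\frac18$, we combine several exponents. For $m\ge3$, Lemma 2 in the Appendix constructs a norm $\omega_*\le\|\cdot\|_1$ such that $\frac12\omega_*^2$ is $1/\kappa$-strongly convex with respect to $\|\cdot\|_1$, where $\kappa=(2+o(1))\ln m$. With $L=\ln m$, let

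$$\nu(u)^2=\frac\kappa4\Big(1+\frac1L\Big)\omega_*(u)^2+\sqrt L\,\|u\|_1^2.\tag{11}$$

This norm is admissible with $\mu=\frac14(1+1/L)$, $a=L^{1/4}$, and $b^2=(\frac12+o(1))L$.

The norms (10) and (11) depend on neither the model $\hat H$ nor the disturbance.

## IV. Performance Guarantee

The next theorem applies to every stable plant (1). Let

$$\xi_k=x_k-(I-A)^{-1}(Bu_k+d_{x,k}),\qquad D_k=\|d_{x,k+1}-d_{x,k}\|+\|d_{y,k+1}-d_{y,k}\|$$

denote the plant transient and the disturbance drift.

**Theorem 2.** *Let $\nu$ be admissible, $\psi=\frac12\nu^2$, $\alpha=\mu-\frac14$, and $H=\hat H+\Delta$ with $\Delta\in\mathcal D$. For every $d$, the inclusion*

$$0\in Ru+\hat H^\top(Hu+d)+\partial\psi(u)\tag{12}$$

*has a unique solution $\bar u(\Delta,d)$. This solution is Lipschitz in $d$ and satisfies*

$$\Phi(\bar u(\Delta,d);\Delta,d)\le\frac{4+b^2}{(2-1/a)^2}\,V(d).\tag{13}$$

*Moreover, there are $\eta^*,r_1,r_2>0$ such that, for $\eta\in(0,\eta^*]$, the error $\varepsilon_k=(u_k-\bar u(\Delta,d_k),\,\xi_k)$ of the closed loop (1), (4) satisfies*

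$$\|\varepsilon_k\|\le r_1c^k\|\varepsilon_0\|+r_2\sum_{i=0}^{k-1}c^{k-1-i}D_i,\qquad c=(1+\eta\alpha)^{-1/2}.\tag{14}$$

*These three constants depend only on $A$, $C$, $\hat H$, $R$, $\alpha$, and an upper bound on $\|B\|$. In particular, (4) settles for all sufficiently small $\eta$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *For all $m,p\ge1$,*

$$\mathcal P(m,p)\le\min\{18p,\ 7+2e\ln m\},\qquad\mathcal P_{\rm lin}(m,p),\ \mathcal P_{\rm sep}(m,p)\le\min\{18p,\ m+4\}.$$

*Together with Theorem 1, this gives*

$$\mathcal P(m,p)=\Theta(\min\{p,\ln2m\}),\qquad\mathcal P_{\rm lin}(m,p),\ \mathcal P_{\rm sep}(m,p)=\Theta(\min\{m,p\}).$$

*Furthermore, as $m\to\infty$, uniformly over $p\ge\ln^2m$,*

$$\mathcal P(m,p)=\big(\tfrac18+o(1)\big)\ln m.$$

*Proof.* See Appendix C. ∎

Unlike [1, Theorem 2], the bound (14) has no term $\|H-\hat H\|\|u_k\|$ and no constant offset. Its target depends on the true plant and generally differs from the min-max minimizer. Such a change is unavoidable in general, because a controller that settled at the min-max minimizer would have price at most one.

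The gap between the controller classes is visible without asymptotics. For $m=p=1000$, (13) shows that the regularizer (10) has price below $15$ for every model. On the diagonal model in Theorem 1, every linear or separable controller either fails to settle or has price above $62$.

**Remark 2.** The growth with dimension is due to the column-wise structure. For the unit Frobenius ball, (2) holds with $\|u\|$ in place of $\|u\|_1$. The proof of Theorem 2 then applies with the same replacement, and the ridge choice $\nu=\|\cdot\|$ has price at most $5$ in every dimension.

**Remark 3.** Theorem 2 extends to a nonempty closed convex input set $\mathcal U$. Add its indicator function to $\psi$ and restrict (3) to $\mathcal U$. The normal cone preserves the monotonicity in (8), and for $v\in\mathcal U$ it adds a nonpositive term to the right-hand side of (17) below.

## V. Conclusion

Under column-wise uncertainty, the min-max cost cannot in general be attained at a steady state that is independent of the past. For large $m$ and sufficiently many outputs, the least worst-case loss is $(\frac18+o(1))\ln m$. Regularization attains this optimum among all deterministic settling controllers, but the regularizer must couple the inputs, since separable penalties lose a factor of order $\min\{m,p\}$.

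The lower bounds concern worst-case models, and they do not apply to controllers whose limit may depend on the disturbance history. Computing the best price for a given model and treating plants with nonlinear dynamics are left open.

## Appendix

### A. Supporting Lemmas

The first lemma compares the equilibrium with an arbitrary input. The second constructs the norm used in (11).

**Lemma 1.** *Under the assumptions of Theorem 2, (12) has a unique solution $\bar u$, which is $\|\hat H\|/\alpha$-Lipschitz in $d$. For every $v\in\mathbb R^m$,*

$$\sqrt{\Phi(\bar u;\Delta,d)}\le\frac{2\sqrt{\Phi(v;0,d)}+\nu(v)}{2-1/a}.\tag{15}$$

*Proof.* Let $G=R+\hat H^\top H$. For $z=u-u'$ and subgradients $g,g'$ at $u,u'$, (2) and (8) give

$$z^\top(Gz+g-g')\ge\|\hat Hz\|^2-\|\hat Hz\|\,\|z\|_1+\mu\|z\|_1^2\ge\alpha\|z\|_1^2\ge\alpha\|z\|^2.\tag{16}$$

Thus $G+\partial\psi$ is strongly monotone. For $\eta\|G\|<1$, the map $u\mapsto\operatorname{prox}_{\eta\psi}(w-\eta Gu)$ is a contraction for each $w$, so $I+\eta(G+\partial\psi)$ is onto. By Minty's theorem, $G+\partial\psi$ is maximal monotone. A maximal monotone operator that is $\alpha$-strongly monotone has an everywhere defined, single-valued, $1/\alpha$-Lipschitz inverse [13]. This proves the first claim.

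Write $\bar y=H\bar u+d$ and $g=-R\bar u-\hat H^\top\bar y\in\partial\psi(\bar u)$. Let $X=\sqrt{\Phi(\bar u;\Delta,d)}$ and $F=\sqrt{\Phi(v;0,d)}$. Taking the inner product of $\bar y$ with

$$\bar y=\hat H(\bar u-v)+(\hat Hv+d)+\Delta\bar u$$

yields

$$X^2=\bar u^\top Rv+\bar y^\top(\hat Hv+d)+g^\top(v-\bar u)+\bar y^\top\Delta\bar u.\tag{17}$$

The first two terms sum to at most $XF$. Since $\psi=\frac12\nu^2$, we have $g^\top\bar u=\nu(\bar u)^2$ and $g^\top v\le\nu(\bar u)\nu(v)$. Also, $\|\Delta\bar u\|\le\nu(\bar u)/a$. Therefore

$$X^2-XF\le\nu(\bar u)\Big(\nu(v)+\frac Xa\Big)-\nu(\bar u)^2\le\frac14\Big(\nu(v)+\frac Xa\Big)^2.$$

If $X\ge F$, the left-hand side is at least $(X-F)^2$, so $X-F\le\frac12(\nu(v)+X/a)$. This last inequality is trivial if $X<F$. Rearranging it gives (15). ∎

**Lemma 2.** *For $m\ge3$, there is a norm $\omega_*\le\|\cdot\|_1$ on $\mathbb R^m$ such that $\frac12\omega_*^2$ is $1/\kappa$-strongly convex with respect to $\|\cdot\|_1$, where $\kappa=(2+o(1))\ln m$.*

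*Proof.* We construct the dual norm $\omega$ by smoothing the usual moment expression for the sub-Gaussian norm. Set

$$L=\ln m,\quad K=L^{1/3},\quad r=2K+2,\quad M=me^{Kr},\quad q_j=2(1+1/K)^{-j}\ln M.$$

Let $J$ be the last index with $q_J\ge r$. Then $q_J\le2r$ and $1\le J=O(K\ln L)$. Define

$$N_q(z)=\Big(\frac1M\sum_i|z_i|^q\Big)^{1/q},\qquad t_j=\sqrt{\frac e{q_j}}\,N_{q_j},\qquad T=\Big(\sum_{j=0}^Jt_j^r\Big)^{1/r},\qquad\omega=\sqrt{q_0}\,T.$$

Since $M^{-1/q_0}=e^{-1/2}$, we have $\omega\ge\sqrt{q_0}\,t_0\ge\|\cdot\|_\infty$. Its dual norm thus satisfies $\omega_*\le\|\cdot\|_1$.

Let primes denote derivatives at $z\ne0$ in a direction $h$ with $\|h\|_\infty\le1$. Differentiating $N_q^q$ twice gives

$$N_qN_q''+(q-1)(N_q')^2\le(q-1)(N_{q-2}/N_q)^{q-2}.$$

With $\Theta_j=(N_{q_j-2}/N_{q_j})^{q_j-2}$, it follows that $t_jt_j''+(q_j-1)(t_j')^2\le e\Theta_j$. Differentiating $T^r$ twice and using $2\le r\le q_j$, we obtain

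$$\begin{aligned}(\tfrac12T^2)''&\le TT''+(r-1)(T')^2\\&=\sum_{j=0}^J\Big(\frac{t_j}T\Big)^{2K}\big(t_jt_j''+(r-1)(t_j')^2\big)\le e\sum_{j=0}^J\Big(\frac{t_j}T\Big)^{2K}\Theta_j.\end{aligned}\tag{18}$$

For $j<J$, we have $q_j-q_{j+1}=q_{j+1}/K>2$. Hence $q_j-2=\theta q_{j+1}+(1-\theta)q_j$ with $\theta=2K/q_{j+1}\in(0,1)$, and Hölder's inequality gives

$$\Theta_j\le\Big(\frac{N_{q_{j+1}}}{N_{q_j}}\Big)^{2K}=(1+1/K)^{-K}\Big(\frac{t_{j+1}}{t_j}\Big)^{2K}.$$

Hölder's inequality also gives

$$\Theta_J\le(m/M)^{2/q_J}\le e^{-K},\qquad\sum_{j=1}^J(t_j/T)^{r-2}\le J^{2/r}.$$

Substituting into (18), we find

$$(\tfrac12\omega^2)''\le\kappa:=q_0\big(e(1+1/K)^{-K}J^{2/r}+e^{1-K}\big).$$

The factor in parentheses tends to one, and $q_0=2L+2Kr=(2+o(1))L$.

The function $\frac12\omega^2$ is continuously differentiable, also at the origin. Integrating along segments shows that it is $\kappa$-smooth with respect to $\|\cdot\|_\infty$. The conjugate of a convex function that is $\kappa$-smooth in a norm is $1/\kappa$-strongly convex in the dual norm [14]. Here the conjugate is $\frac12\omega_*^2$. ∎

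### B. Proof of Theorem 2

Lemma 1 gives existence, uniqueness, and Lipschitz continuity. If $u^*$ minimizes (3), then $\Phi(u^*;0,d)+\|u^*\|_1^2\le V(d)$. Applying (15) with $v=u^*$, then (8) and the Cauchy–Schwarz inequality, proves (13).

For (14), we first analyze one step with the disturbance frozen. Let $\bar u_k=\bar u(\Delta,d_k)$ and define

$$v=u_k-\bar u_k,\qquad z=u_{k+1}-u_k,\qquad v^+=v+z,\qquad\xi^+=A\xi_k-(I-A)^{-1}Bz.$$

Since $y_k=Hu_k+d_k+C\xi_k$, subtracting (12) from the optimality condition of the proximal step gives

$$z=-\eta\big(Gv^++g^+-\bar g\big)+\eta\big(Gz-\hat H^\top C\xi_k\big),$$

where $g^+\in\partial\psi(u_{k+1})$ and $\bar g\in\partial\psi(\bar u_k)$. Take the inner product with $2v^+$, and note that $2z^\top v^+=\|v^+\|^2-\|v\|^2+\|z\|^2$. By (16) and Young's inequality,

$$(1+\eta\alpha)\|v^+\|^2\le\|v\|^2-\|z\|^2+\frac\eta\alpha\|Gz-\hat H^\top C\xi_k\|^2.\tag{19}$$

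Let $P\succ0$ solve $A^\top PA-P=-I$, so that $A$ is a strict contraction in $\|\cdot\|_P$. There are $\gamma\in(0,1)$ and $c_1,c_2>0$, depending only on the quantities listed in the theorem, such that

$$\frac1\alpha\|Gz-\hat H^\top C\xi_k\|^2\le c_1\big(\|z\|^2+\|\xi_k\|_P^2\big),\qquad\|\xi^+\|_P^2\le\gamma\|\xi_k\|_P^2+c_2\|z\|^2.\tag{20}$$

Choose $\eta^*>0$ so that every $\eta\le\eta^*$ satisfies

$$\eta\alpha\le1,\qquad\eta c_1\le\tfrac12,\qquad(1+\eta\alpha)\gamma+4\eta c_1c_2\le1.$$

Define a norm $W$ by $W(v,\xi)^2=\|v\|^2+\|\xi\|_P^2/(4c_2)$. Then (19) and (20) give

$$\begin{aligned}(1+\eta\alpha)W(v^+,\xi^+)^2&\le\|v\|^2-(\tfrac12-\eta c_1)\|z\|^2+\big((1+\eta\alpha)\gamma+4\eta c_1c_2\big)\frac{\|\xi_k\|_P^2}{4c_2}\\&\le W(\varepsilon_k)^2.\end{aligned}$$

It remains to account for the drift. We have

$$\varepsilon_{k+1}-(v^+,\xi^+)=\big(\bar u_k-\bar u_{k+1},\ (I-A)^{-1}(d_{x,k}-d_{x,k+1})\big).$$

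By Lemma 1, the $W$-norm of this vector is at most $c_3D_k$ for a constant $c_3$ with the same dependence. Hence $W(\varepsilon_{k+1})\le cW(\varepsilon_k)+c_3D_k$. Iteration and equivalence of norms give (14).

The plants (5) share $A$ and $C$ and have bounded $B$, so one step size serves all of them. If $d_k\to d$ in (5), then $D_k\to0$. By (14) and continuity of $\bar u$, we conclude that $u_k\to\bar u(\Delta,d)$. ∎

### C. Proof of Theorem 3

Substitute the parameters of Section III-B into (13). The norm (9) with $w_i=1/m$ has price at most $m+4$. The norm (10) has price at most $4+e\Lambda\le7+2e\ln m$. The norm (11) has price at most

$$\frac{4+(\frac12+o(1))L}{(2-L^{-1/4})^2}=\big(\tfrac18+o(1)\big)\ln m,$$

independently of $p$, $\hat H$, and $R$.

It remains to choose weights in (9) that give price at most $18p$. If $\hat H=0$, then (15) with $v=0$ suffices. Otherwise we use the Kiefer–Wolfowitz theorem [15]: a compact set spanning an $n$-dimensional Euclidean space contains finitely many points $z_j$, with probability weights $\pi_j$, such that $\Sigma=\sum_j\pi_jz_jz_j^\top$ is invertible and $z^\top\Sigma^{-1}z\le n$ throughout the set. Setting $c_j=z_j^\top\Sigma^{-1}z$ gives $z=\sum_j\pi_jc_jz_j$ with $\sum_j\pi_jc_j^2\le n$.

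Apply this theorem in the range of $\hat H$ to the set $\hat H\mathcal B$, where $\mathcal B=\{u:\|u\|_R^2+\|u\|_1^2\le1\}$. Write $z_j=\hat Hv^j$ with $v^j\in\mathcal B$, and set

$$w_i=\frac1{2m}+\frac12\sum_j\pi_j|v_i^j|.$$

These weights are positive, sum to at most one, and do not depend on $d$.

A minimizer $u^*$ of (3) lies in $\sqrt{V(d)}\,\mathcal B$. Hence there is $v=\sum_j\pi_jc_jv^j$ with $\hat Hv=\hat Hu^*$ and $\sum_j\pi_jc_j^2\le pV(d)$. The triangle and Cauchy–Schwarz inequalities give

$$\|v\|_R^2\le pV(d),\qquad v_i^2\le2w_i\sum_j\pi_jc_j^2|v_i^j|.$$

Thus $\nu(v)^2\le2pV(d)$ and $\Phi(v;0,d)\le(p+1)V(d)\le2pV(d)$. By (15) with $a=1$, the price is at most $(3\sqrt{2p})^2=18p$. This controller is linear and separable, so the bound applies to all three classes. The remaining claims follow from Theorem 1. ∎
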